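# Sharp lower bounds for the convergence factor of the lopsided PMHSS iteration with an arbitrary positive definite preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract** The lopsided PMHSS (LPMHSS) iteration solves $(W+iT)x=b$, where $W$ is real symmetric positive definite and $T\ne0$ is real symmetric positive semidefinite. It uses a parameter $\alpha>0$ and a real symmetric positive definite matrix $V$. With $V=W$ and the best $\alpha$, its spectral radius is $\sin\theta$, where $\tan\theta$ is the largest eigenvalue of $W^{-1}T$. We determine how far other choices of $V$ can lower this value. For every order $n$ and every $\theta$, the infimum of the spectral radius over all such $W,T,V,\alpha$ is exactly $\sin\theta/G_n(\theta)$, where $G_n(\theta)$ is an explicit product of sines lying between $\sqrt n$ and $\sqrt{2n}$. We also prove a lower bound that depends only on $\theta$ and on the sum of the squared eigenvalues of $W^{-1}T$. The leading constant in its exponent is best possible. Consequently, for the constant-coefficient finite difference Helmholtz model problem in at most three space dimensions, no choice of $V$ and $\alpha$ makes the spectral radius tend to zero under mesh refinement.

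**Keywords** Complex symmetric linear system · Lopsided PMHSS iteration · Spectral radius · Lower bound · Accretive-dissipative matrix

**Mathematics Subject Classifications (2010)** 65F10 · 65F08 · 15A42 · 15A60

## 1 Introduction

This paper concerns linear systems

$$Ax=b,\qquad A=W+iT\in\mathbb C^{n\times n},\tag{1}$$

in which $W$ is real symmetric positive definite (SPD) and $T\neq0$ is real symmetric positive semidefinite.

The HSS iteration of Bai, Golub and Ng [3] was adapted to (1) by Bai, Benzi and Chen [1, 2], whose MHSS and PMHSS methods require only real SPD solves. Li, Yang and Wu [10] combined PMHSS with the lopsided scheme of [9] and obtained the following method.

**Algorithm 1** (The LPMHSS iteration method [10]) Fix $\alpha>0$ and a real SPD matrix $V$. Starting from any $x^{(0)}$, solve for $k=0,1,\dots$

$$\begin{cases}Wx^{(k+\frac12)}=-iTx^{(k)}+b,\\ (\alpha V+T)x^{(k+1)}=(\alpha V+iW)x^{(k+\frac12)}-ib.\end{cases}$$

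Its convergence factor is the spectral radius of

$$M(V;\alpha)=(\alpha V+T)^{-1}(W-i\alpha V)W^{-1}T.\tag{2}$$

Let $r=\operatorname{rank}T$, let $\mu=\mu_1\ge\dots\ge\mu_r>0$ be the nonzero eigenvalues of $W^{-1}T$, and put

$$\theta=\arctan\mu,\qquad\varphi=\pi/2-\theta .$$

By [10, Corollary 1], a quasi-optimal $\alpha$ gives $\rho(M(V;\alpha))\le s/\sqrt{1+s^2}$, where $s=\lambda_{\max}(V^{-1}T)/\lambda_{\min}(V^{-1}W)$. One always has $s\ge\mu$, with equality for $V=W$. The best factor that this analysis can give is therefore

$$\mu/\sqrt{1+\mu^2}=\sin\theta .$$

No $V$ that is diagonalized together with $W$ and $T$ by a congruence does better. Indeed, $M(V;\alpha)$ then has an eigenvalue of modulus $\mu\sqrt{1+v^2}/(v+\mu)\ge\sin\theta$ for some $v>0$. Zhang and Wang [13] recently analyzed a related lopsided method for indefinite $T$. They too give an upper bound for general $V$, and they compute the spectral radius for $V=W$ and $V=T$. We know of no earlier determination of how much a general SPD matrix $V$ can gain.

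We give two answers. Both hold for all $W,T,V,\alpha$ as above, with no commutativity assumption. Define

$$G_n(\theta)=2^{n-1}\prod_{l=1}^{\lfloor n/2\rfloor}\sin\frac{\pi l-\theta}{n}\,\sin\frac{\pi l-\varphi}{n},\qquad c=c(\theta)=\frac{\sqrt\pi}{\Gamma(1-\theta/\pi)\,\Gamma(1-\varphi/\pi)}.\tag{3}$$

By the log-convexity of $\Gamma$, we have $1\le c\le\sqrt\pi/\Gamma(3/4)^2<1.19$.

First, the factor $\sin\theta$ can be divided by at most $G_n(\theta)$, which behaves like $c\sqrt n$. For every $n$ and $\theta$, suitable problems come arbitrarily close to this gain. Second, whatever $n$ is, the gain is at most $\exp\big(\frac\pi2(c\nu+1)^2\big)$, where $\nu^2=\sum_j\mu_j^2/\sin^2\theta$. The coefficient $\pi c^2/2$ of $\nu^2$ cannot be lowered for any $\theta$.

Both answers come from inequalities for matrices whose Hermitian real and imaginary parts are positive semidefinite. Several ideas in the proofs have precedents.

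- Haagerup and de la Harpe [7] bounded the numerical radius of a nilpotent matrix by passing to a trigonometric polynomial. Gau and Wu [5] proved a sharp inequality for nilpotent matrices whose numerical range lies in a half-plane, with a triangular Toeplitz extremal matrix. Lemma 3 below is a counterpart for a quadrant and an arbitrary spectrum.
- The scalar problem behind Lemma 3 is a maximal range problem in the sense of Córdova and Ruscheweyh [4], and it is treated with self-inversive polynomials having separated zeros, as in Suffridge [12]. We claim no priority for that scalar problem.
- The qualitative ancestor of the second answer is Lidskii's completeness theorem for Hilbert–Schmidt operators with semidefinite real and imaginary parts [6, Chap. V].

Section 2 proves the exact bound in each order, and Section 3 the bound independent of the order. Section 4 draws a consequence for the comparison with PMHSS. Section 5 contains two examples, and Section 6 concludes.

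## 2 The smallest convergence factor of the LPMHSS iteration method

For a square matrix $K$ we write $\operatorname{Re}K=(K+K^*)/2$ and $\operatorname{Im}K=(K-K^*)/(2i)$. The symbols $\succeq$ and $\succ$ denote the Loewner order. We begin by removing $W$, $T$ and $V$ from the problem.

**Lemma 1** *(i) For all $V$ and $\alpha$ there are real SPD matrices $B,C$ of order $r$ such that $\rho(M(V;\alpha))=\rho(C+iB)$, $\|C\|_F^2\le\sum_j\mu_j^2$, and*

$$\lambda_{\max}(\cos\theta\,C+\sin\theta\,B)=\sin\theta.\tag{4}$$

*(ii) Conversely, let real SPD matrices $B,C$ of order $n$ satisfy (4) for some $\theta\in(0,\pi/2)$. Then $B\prec I$. For*

$$T=I,\qquad V=B^{-1}-I,\qquad W=(I-B)^{1/2}C^{-1}(I-B)^{1/2},$$

*the $\mu_j$ are the eigenvalues of $(I-B)^{-1}C$, the largest of them is $\tan\theta$, and $\rho(M(V;1))=\rho(C+iB)$.*

*Proof* (i) Absorb $\alpha$ into $V$, and write $T=RR^T$ with $R\in\mathbb R^{n\times r}$ of full column rank. Put

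$$B=R^T(V+T)^{-1}R,\qquad S=R^TW^{-1}R.$$

The eigenvalues of $S$ are $\mu_1,\dots,\mu_r$. The Woodbury identity gives $I-B=(I+R^TV^{-1}R)^{-1}$, so $0\prec B\prec I$. Also $R^T(V+T)^{-1}V=(I-B)R^T$.

Moving the last factor $R^T$ of (2) to the front shows that $M$ has the same nonzero eigenvalues as $B-i(I-B)S$. This matrix is similar to $-i(C+iB)$, where

$$C=(I-B)^{1/2}S(I-B)^{1/2}.$$

Clearly $\|C\|_F\le\|S\|_F$. Finally,

$$\cos\theta\,C+\sin\theta\,B-\sin\theta\,I=\cos\theta\,(I-B)^{1/2}(S-\tan\theta\,I)(I-B)^{1/2},\tag{5}$$

and the right-hand side is negative semidefinite and singular. This proves (4).

(ii) By (4), $B\preceq I-\cot\theta\,C\prec I$, so $V$ and $W$ are SPD. The construction in (i), with $R=I$, returns the given $B$ and $C$. Identity (5) then shows that $\lambda_{\max}(S)=\tan\theta$. □

The next lemma underlies both lower bounds. In Lemmas 2–4 we allow $0\le\theta\le\pi/2$, and we use the disjoint intervals

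$$J_l=[\pi(l-1)+\theta,\ \pi l-\varphi],\qquad l=1,2,\dots$$

**Lemma 2** *Let $K$ be upper triangular of order $n$, with $\operatorname{Re}K\succ0$ and $\operatorname{Im}K\succ0$. Let $x$ be a unit vector and put $a_{jk}=e^{-i\theta}\bar x_jK_{jk}x_k$. Given integers $0\le t_1\le\dots\le t_n\le N-1$, define*

$$P(z)=\sum_{j\le k}\left(a_{jk}z^{t_k-t_j}+\bar a_{jk}z^{N-t_k+t_j}\right).$$

*Then $P$ has degree $N$, and its zeros are $z_l=e^{-2iu_l/N}$ with $u_l$ in the interior of $J_l$, $l=1,\dots,N$. Moreover,*

$$P(1)=2x^*(\cos\theta\operatorname{Re}K+\sin\theta\operatorname{Im}K)x.$$

*Proof* For real $u$, put $z=e^{-2iu/N}$ and $w_j=x_jz^{t_j}$. Since $z^N=e^{-2iu}$,

$$e^{iu}P(z)=2\operatorname{Re}\big(e^{i(u-\theta)}w^*Kw\big).$$

Taking $u=0$ gives the value of $P(1)$.

This real function of $u$ equals $2(-1)^{l-1}w^*(\operatorname{Re}K)w$ at the left end of $J_l$ and $2(-1)^lw^*(\operatorname{Im}K)w$ at the right end. Hence it vanishes at an interior point $u_l$. Because $0<u_1<\dots<u_N<\pi N$, the points $z_l$ are distinct. As $P\not\equiv0$ and $\deg P\le N$, they are all of its zeros. □

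In particular, for $1\le l\le N/2$,

$$0<u_l<\pi l-\varphi\le\frac{\pi N}2,\qquad 0<\pi N-u_{N+1-l}<\pi l-\theta\le\frac{\pi N}2.\tag{6}$$

**Lemma 3** *If $K\in\mathbb C^{n\times n}$ satisfies $\operatorname{Re}K\succeq0$ and $\operatorname{Im}K\succeq0$, then*

$$\lambda_{\max}(\cos\theta\operatorname{Re}K+\sin\theta\operatorname{Im}K)\le G_n(\theta)\,\rho(K).\tag{7}$$

*For every $n$ and $\theta$, equality holds for some such matrix $K_0$ with $K_0=K_0^T$ and $\rho(K_0)=1$.*

*Proof* By continuity and Schur's theorem, we may assume that $K$ is as in Lemma 2. Let $x$ be a unit eigenvector for the eigenvalue on the left of (7), and take $N=n$ and $t_j=j-1$. Then $P(0)=e^{-i\theta}\sum_j|x_j|^2K_{jj}$, so $|P(0)|\le\rho(K)$. By Lemma 2 and (6),

$$|P(1)|=|P(0)|\prod_{l=1}^n2\sin\frac{u_l}n\le2G_n(\theta)\rho(K).$$

This is (7).

To construct $K_0$, choose

$$u_l=\pi l-\varphi,\qquad u_{n+1-l}=\pi n-(\pi l-\theta)\qquad(1\le l\le n/2),$$

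and $u_{(n+1)/2}=\pi n/2$ if $n$ is odd. Then $u_l\in J_l$ for all $l$. Expand

$$E(u)=\prod_{l=1}^n2\sin\frac{u_l-u}{n}=\sum_{m=0}^nf_me^{iu(1-2m/n)}.\tag{8}$$

Here $|f_0|=1$ and $E(0)=2G_n(\theta)$. Since $E$ is real, $f_{n-m}=\bar f_m$.

Let $F$ be the upper triangular Toeplitz matrix with first row $(f_0,\dots,f_{n-1})$, so that $\rho(F)=1$. For real $u$, put $z=e^{-2iu/n}$ and $v=(1,z,\dots,z^{n-1})^T$. For $j=0,\dots,n-1$, the $j$th entry of $(e^{iu}F+e^{-iu}F^*)v$ is

$$z^je^{iu}\Big(\sum_{m=0}^{n-1-j}f_mz^m+\sum_{m=n-j}^{n}f_mz^m\Big)=z^jE(u).$$

Replace $u$ by $u+\pi l$, where $l$ runs through $n$ consecutive integers. The resulting vectors $v$ form a Vandermonde basis. Therefore

$$\text{the eigenvalues of }\operatorname{Re}(e^{iu}F)\text{ are the }n\text{ numbers }\tfrac12(-1)^lE(u+\pi l).\tag{9}$$

Counting the nonpositive factors in (8) shows that $(-1)^{l-1}E\ge0$ at the left end of $J_l$ and $(-1)^lE\ge0$ at the right end, for $1\le l\le n$. Taking $u=\theta$ and $u=-\varphi$ in (9), we obtain

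$$\operatorname{Re}(e^{i\theta}F)\succeq0,\qquad\operatorname{Im}(e^{i\theta}F)=\operatorname{Re}(e^{-i\varphi}F)\succeq0.$$

Taking $u=0$ shows that $G_n(\theta)$ is an eigenvalue of $\operatorname{Re}F$. Thus $e^{i\theta}F$ gives equality in (7).

It remains to make this matrix symmetric. Let $\Pi$ be the reversal matrix, so that $F^T=\Pi F\Pi$. The matrix $Q=(I+i\Pi)/\sqrt2$ is unitary and symmetric, with $Q^*\Pi=-iQ$ and $\Pi Q=iQ^*$. Hence $(QFQ^*)^T=Q^*\Pi F\Pi Q=QFQ^*$, and we take $K_0=e^{i\theta}QFQ^*$. □

**Lemma 4** *The constant $G_n(\theta)$ is nondecreasing in $n$, and*

$$\sqrt n\le G_n(\theta)\le(\cos\theta+\sin\theta)\sqrt n,\qquad\lim_{n\to\infty}G_n(\theta)/\sqrt n=c(\theta).$$

*Proof* Monotonicity follows by applying (7) to $K_0\oplus0$.

The identity $\prod_{j=1}^{n-1}\sin\frac{\pi j}{2n}=2^{1-n}\sqrt n$ gives $G_n(0)=G_n(\pi/2)=\sqrt n$. By (7), both $\operatorname{Re}K_0$ and $\operatorname{Im}K_0$ therefore have norm at most $\sqrt n$. This proves the upper bound.

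Comparing the factors of $G_n(\theta)$ with those of $G_n(0)$ gives

$$G_n(\theta)=\sqrt n\prod_{l=1}^{\lfloor n/2\rfloor}\left(1+\frac{\sin(\theta/n)\sin(\varphi/n)}{\sin\frac{\pi l}{n}\,\sin\frac{\pi(2l-1)}{2n}}\right).\tag{10}$$

This proves the lower bound. The fraction in (10) is at most $\theta\varphi/(2l(2l-1))$. By dominated convergence, the product tends to

$$\prod_{l\ge1}\frac{(l-\theta/\pi)(l-\varphi/\pi)}{l(l-1/2)}=c(\theta).\qquad□$$

We can now state the first main result.

**Theorem 1** *Let $W$ be real SPD, and let $T\neq0$ be real symmetric positive semidefinite of rank $r$.*

*(i) For every real SPD matrix $V$ and every $\alpha>0$,*

$$\rho(M(V;\alpha))\ \ge\ \frac{\sin\theta}{G_r(\theta)}\ \ge\ \frac{\mu}{(1+\mu)\sqrt r}.$$

*(ii) Fix $n\ge1$ and $\mu>0$. Over all such $W,T,V$ of order $n$ with $\lambda_{\max}(W^{-1}T)=\mu$, and all $\alpha>0$,*

$$\inf\rho(M(V;\alpha))=\frac{\sin\theta}{G_n(\theta)}\ \le\ \frac{\mu}{\sqrt{n(1+\mu^2)}}.$$

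*The infimum is unchanged if one requires $T=I$ and $\alpha=1$.*

*Proof* Part (i) follows by applying (7) to the matrix $C+iB$ of Lemma 1(i) and then using Lemma 4. Since $G_r\le G_n$, it also gives the inequality $\inf\rho\ge\sin\theta/G_n(\theta)$ in (ii).

For the reverse inequality, let $\delta>0$ and put

$$C+iB=\gamma\big(K_0+\delta(1+i)I\big),\qquad\gamma=\frac{\sin\theta}{G_n(\theta)+\delta(\cos\theta+\sin\theta)}.\tag{11}$$

Because $K_0$ is symmetric, its Hermitian parts are real. So $B$ and $C$ are real SPD, and they satisfy (4). Lemma 1(ii) yields a problem with the prescribed $\mu$ for which $\rho(M(V;1))\le\gamma(1+\sqrt2\,\delta)$. Now let $\delta\to0$. □

*Remark 1* The possible gain depends on the problem. If $T=\mu W$, then $S=\mu I$ in Lemma 1, and the eigenvalues of $M$ are $\beta-i\mu(1-\beta)$ with $0<\beta<1$. All of them have modulus at least $\sin\theta$. So, for given $n$ and $\mu$, the quantity $\inf_{V,\alpha}\rho(M(V;\alpha))$ lies between $\sin\theta/G_n(\theta)$ and $\sin\theta$, and neither end can be improved.

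*Remark 2* For $n\times n$ matrices with $\operatorname{Re}K\succeq0$ and $\operatorname{Im}K\succeq0$, Lemma 3 gives the sharp inequality $\|\operatorname{Re}K\|_2\le\sqrt n\,\rho(K)$. By (10), $G_n$ is largest at $\pi/4$. The numerical radius of such a matrix is thus at most $G_n(\pi/4)\rho(K)$, and this is sharp too.

## 3 A lower bound independent of the order

Theorem 1 leaves open whether a good $V$ can make the iteration arbitrarily fast as a mesh is refined. The next theorem excludes this whenever

$$\nu=\frac{1}{\sin\theta}\Big(\sum_{j=1}^r\mu_j^2\Big)^{1/2}$$

stays bounded and $\mu$ stays away from zero. In this section $a=\theta/\pi$ and $b=\varphi/\pi$, so that $a+b=1/2$. The gamma function identities we use are in [11, Chap. 5].

**Theorem 2** *Let $W$ and $V$ be real SPD, let $T\ne0$ be real symmetric positive semidefinite, and let $\alpha>0$. Then*

$$\rho(M(V;\alpha))\ \ge\ \sin\theta\,\exp\Big(-\frac\pi2(c\nu+1)^2\Big).\tag{12}$$

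*Proof* Write $\rho=\rho(M(V;\alpha))$. Let $K$ be a Schur form of the matrix $C+iB$ of Lemma 1(i), and let $U$ be its strictly upper triangular part. The off-diagonal entries of $\operatorname{Re}K$ are those of $(U+U^*)/2$. Hence

$$\|U\|_F^2\le2\|C\|_F^2\le2\nu^2\sin^2\theta,\qquad|K_{jj}|\le\rho.\tag{13}$$

By (4), there is a unit vector $x$ with $x^*(\cos\theta\operatorname{Re}K+\sin\theta\operatorname{Im}K)x=\sin\theta$. Passing to a principal submatrix preserves (13) and the hypotheses of Lemma 2, so we may assume that no $x_j$ is zero.

Divide $(0,1)$ into consecutive intervals $I_j$ of lengths $|x_j|^2$, with midpoints $m_j$. For even $N$, let $P_N$ be the polynomial of Lemma 2 with $t_j=\lfloor Nm_j\rfloor$. Then $P_N(1)=2\sin\theta$. For $y>0$,

$$p(y):=\lim_{N\to\infty}P_N(e^{-2y/N})=\sum_{j\le k}\Big(a_{jk}e^{-2y(m_k-m_j)}+\bar a_{jk}e^{-2y(1-m_k+m_j)}\Big).\tag{14}$$

We bound $|p|$ from below using the zeros of $P_N$, and from above using (13).

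*Step 1: the lower bound.* With $q=e^{-2y/N}$,

$$\frac{|q-z_l|^2}{|1-z_l|^2}=q\left(1+\frac{\sinh^2(y/N)}{\sin^2(u_l/N)}\right).$$

We have $\sinh(y/N)\ge y/N$ and $\sin(u_l/N)\le\min(u_l,\pi N-u_l)/N$. Multiply over $l$, use (6), and let $N\to\infty$. With $\eta=y/\pi$, this gives

$$|p(y)|^2\ge4\sin^2\theta\;e^{-2y}\prod_{l\ge1}\Big(1+\frac{\eta^2}{(l-a)^2}\Big)\Big(1+\frac{\eta^2}{(l-b)^2}\Big)=\frac{4\pi\sin^2\theta\;e^{-2y}}{c^2\,|\Gamma(1-a+i\eta)\Gamma(1-b+i\eta)|^2}.$$

The function $s\mapsto\log|\Gamma(s+i\eta)|$ is convex for $s\ge1/2$. Indeed, its second derivative is $\operatorname{Re}\psi'(s+i\eta)$, where $\psi=\Gamma'/\Gamma$. This is a bounded harmonic function on the half-plane $s\ge1/2$, and by the reflection formula its boundary values are $\pi^2/(2\cosh^2\pi\eta)>0$.

The numbers $1-a$ and $1-b$ lie in $[1/2,1]$ and have sum $3/2$. Convexity therefore gives

$$|\Gamma(1-a+i\eta)\Gamma(1-b+i\eta)|^2\le|\Gamma(1+i\eta)\Gamma(\tfrac12+i\eta)|^2=\frac{2\pi y}{\sinh2y}.$$

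Consequently,

$$\frac{c\,|p(y)|}{\sin\theta}\ge\Big(\frac{1-e^{-4y}}{y}\Big)^{1/2}\ge\big(y+\tfrac14\big)^{-1/2}.\tag{15}$$

*Step 2: the upper bound.* The terms of (14) with $j=k$ contribute at most $\rho(1+e^{-2y})$ in modulus.

For the other terms, define a symmetric function $\kappa$ on $(0,1)^2$. For $j<k$, let $\kappa=|U_{jk}|/(|x_j||x_k|)$ on $I_j\times I_k$ and on $I_k\times I_j$. Let $\kappa=0$ elsewhere. The integral of $\kappa$ over each of these two rectangles is $|a_{jk}|$, and $\iint\kappa^2=2\|U\|_F^2$.

Let $\{\cdot\}$ denote the fractional part. The mean of $\{t-s\}$ is $m_k-m_j$ on $I_j\times I_k$ and $1-m_k+m_j$ on $I_k\times I_j$. By Jensen's inequality, the terms with $j<k$ contribute at most

$$\iint\kappa(s,t)e^{-2y\{t-s\}}\,ds\,dt=\frac{\sin\theta}{c}\int_0^1g(v)e^{-2yv}\,dv,\qquad g(v)=\frac{c}{\sin\theta}\int_0^1\kappa(s,\{s+v\})\,ds .$$

The symmetry of $\kappa$ gives $g(1-v)=g(v)$. By the Cauchy–Schwarz inequality and (13),

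$$\int_0^{1/2}g^2=\int_{1/2}^1g^2\le2c^2\nu^2.$$

Put $\varepsilon=c\rho/\sin\theta$, $X=\sqrt\pi\,c\nu$, and $\Phi(y)=\int_0^{1/2}g(v)e^{-2yv}dv$. The integral over $(1/2,1)$ is at most $c\nu e^{-y}$. Combining these estimates with (15), we obtain

$$\big(y+\tfrac14\big)^{-1/2}\le\varepsilon(1+e^{-2y})+\Phi(y)+c\nu e^{-y}.\tag{16}$$

Hilbert's inequality [8, Chap. IX] states that the kernel $1/(v+v')$ has norm $\pi$ on $L^2(0,\infty)$. It gives

$$\int_0^\infty\Phi^2\,dy=\frac12\int_0^{1/2}\!\!\int_0^{1/2}\frac{g(v)g(v')}{v+v'}\,dv\,dv'\le X^2 .$$

*Step 3: the comparison.* If $\varepsilon\ge1$, then (12) is immediate. Otherwise, put $L=2\log(1/\varepsilon)$ and define $Y>0$ by $1+4Y=e^L$.

Multiply (16) by $(y+\frac14)^{-1/2}$, which is at most $2$, and integrate over $[0,Y]$. The left-hand side becomes $L$. The three terms on the right become at most $\varepsilon(e^{L/2}-1+1)=1$, $X\sqrt L$ and $2c\nu$, respectively. With $\beta=2/\sqrt\pi$, we get

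$$L\le1+X\sqrt L+\beta X.$$

Since $\beta>1$, this forces $\sqrt L\le X+\beta$. Therefore

$$\log\frac{\sin\theta}{\rho}=\log c+\frac L2\le\log c+\frac\pi2\Big(c\nu+\frac2\pi\Big)^2\le\frac\pi2(c\nu+1)^2,$$

where the last step uses $\log c<\pi/2-2/\pi$. □

The matrices that are extremal for Theorem 1 also show that the exponent in (12) is sharp.

**Theorem 3** *Fix $\mu>0$. For every even $n$ there are real SPD matrices $W,T,V$ of order $n$, with $\lambda_{\max}(W^{-1}T)=\mu$, such that as $n\to\infty$,*

$$\nu\to\infty\qquad\text{and}\qquad\log\frac{\sin\theta}{\rho(M(V;1))}=(1+o(1))\,\frac\pi2c^2\nu^2 .$$

*Proof* Use (11) with $\delta=1$, together with Lemma 1(ii). Since $\gamma\le\sin\theta/G_n(\theta)\le\sin\theta/\sqrt n$, we have

$$\log\frac{\sin\theta}{\rho(M(V;1))}\ge\frac12\log n-1.\tag{17}$$

In view of (12) and (17), it suffices to prove that $\pi c^2\nu^2\le(1+o(1))\log n$.

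By (9), the eigenvalues of the positive semidefinite matrix $\operatorname{Re}F$ are $G_n(\theta)e_k$, where $e_k=|E(\pi k)|/E(0)$ and $-n/2<k\le n/2$. Here

$$|E(u)|=\prod_{l=1}^{n/2}4\left|\sin\frac{\pi l-\varphi-u}{n}\,\sin\frac{\pi l-\theta+u}{n}\right|.$$

For $1\le k\le n/2$, the quotient of two consecutive products telescopes:

$$\frac{e_k}{e_{k-1}}=\frac{\tan\big((\pi(k-1)+\varphi)/n\big)}{\tan\big((\pi k-\theta)/n\big)}\le\frac{k-1+b}{k-a}.$$

The inequality holds because $\tan t/t$ increases on $(0,\pi/2)$. Since $e_0=1$,

$$e_k\le\frac{\Gamma(1-a)\,\Gamma(k+b)}{\Gamma(b)\,\Gamma(k+1-a)}.$$

This bound does not depend on $n$, and it is asymptotic to $\cos\theta/(c\sqrt{\pi k})$ as $k\to\infty$. Exchanging $\theta$ and $\varphi$ gives a bound for $e_{-k}$ that is asymptotic to $\sin\theta/(c\sqrt{\pi k})$. Hence

$$\sum_ke_k^2\le(1+o(1))\frac{\log n}{\pi c^2}.\tag{18}$$

The matrix $C/\gamma$ is unitarily similar to $\operatorname{Re}(e^{i\theta}F)+I$. The diagonal entries of the latter are at most $2$. Its off-diagonal entries have the same moduli as those of $\operatorname{Re}F$, because $F$ is triangular. Thus

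$$\|C\|_F^2\le\gamma^2\big(\|\operatorname{Re}F\|_F^2+4n\big)\le\sin^2\theta\Big(\sum_ke_k^2+4\Big).\tag{19}$$

Next, $B\preceq B+\cot\theta\,C$, and the eigenvalues of the matrix on the right are at most $e_k+\sqrt{2/n}$. Fix $\tau\in(0,1)$. By the bounds on $e_k$, there is a number $j_0$, independent of $n$, such that for all large $n$ at most $j_0$ eigenvalues of $B$ exceed $\tau$.

The $\mu_j$ are the eigenvalues of the pencil $(C,I-B)$. The Courant–Fischer theorem therefore gives $\mu_{j+j_0}\le\lambda_j(C)/(1-\tau)$, with eigenvalues in decreasing order. It follows that

$$\sum_j\mu_j^2\le j_0\mu^2+(1-\tau)^{-2}\|C\|_F^2 .$$

Insert (18) and (19), let $n\to\infty$, and then let $\tau\to0$. □

## 4 Comparison with the PMHSS method

For $V=W$, the comparison of upper bounds in [10, Remark 3] favors LPMHSS over PMHSS exactly when $\mu\le1$. When both methods may choose $V$ freely, no threshold on $\mu$ alone guarantees that PMHSS is the faster one. The PMHSS iteration matrix [2] is

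$$L(V;\alpha)=(\alpha V+T)^{-1}(\alpha V+iW)(\alpha V+W)^{-1}(\alpha V-iT).$$

**Corollary 1** *For every $\mu>0$ and $n\ge4$ there are a system (1) of order $n$ with $\lambda_{\max}(W^{-1}T)=\mu$ and a real SPD matrix $V$ such that*

$$\rho(M(V;1))<\frac1{\sqrt n}\le\frac12\le\rho(L(V';\alpha'))$$

*for all real SPD matrices $V'$ and all $\alpha'>0$.*

*Proof* The first inequality follows from Theorem 1(ii). For the last, $|\det L(V';\alpha')|$ is the product of the $2n$ numbers $\sqrt{\alpha'^2+t^2}/(\alpha'+t)$, where $t$ runs through the eigenvalues of $V'^{-1}W$ and of $V'^{-1}T$. Each of these numbers is at least $1/\sqrt2$, so $|\det L(V';\alpha')|\ge2^{-n}$. □

## 5 Examples

*Example 1* An improvement is already possible in order two. Take

$$W=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad T=\begin{pmatrix}1&0\\0&2/7\end{pmatrix},\qquad V=\begin{pmatrix}3&2\\2&2\end{pmatrix}.$$

Then $\mu=1$, so the best factor given by [10] is $1/\sqrt2$. On the other hand,

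$$M(V;1)=\frac1{18}\begin{pmatrix}8-10i&-2-2i/7\\-7-7i&4-2i\end{pmatrix}$$

has trace $2(1-i)/3$ and determinant $-2i/9$. Its only eigenvalue is $(1-i)/3$, and its spectral radius is $\sqrt2/3\approx0.4714$. Table 1 lists the limits given by Theorem 1.

**Table 1** The infimum of $\rho(M(V;\alpha))$ over all problems of order $n$ with $\mu=1$

| $n$ | 1 | 2 | 3 | 4 | $n\to\infty$ |
|---|---|---|---|---|---|
| infimum | 0.7071 | 0.4142 | 0.3536 | 0.2977 | $\sim0.599/\sqrt n$ |

*Example 2* Consider $-\Delta u+\sigma_1u+i\sigma_2u=f$ on $(0,1)^d$ with Dirichlet boundary conditions and constants $\sigma_1\ge0$, $\sigma_2>0$. Centered differences with mesh size $h=1/(m+1)$ give $W=H+\sigma_1I$ and $T=\sigma_2I$, where $H$ is the discrete negative Laplacian. The case $d=2$ is Example 2 of [10].

**Corollary 2** *If $d\le3$, there is a constant $\rho_0=\rho_0(\sigma_1,\sigma_2,d)>0$ such that $\rho(M(V;\alpha))\ge\rho_0$ for every mesh size, every real SPD matrix $V$ and every $\alpha>0$.*

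*Proof* The eigenvalue of $H$ with index $k\in\{1,\dots,m\}^d$ is $4h^{-2}\sum_j\sin^2(\pi k_jh/2)$, which lies between $4|k|^2$ and $\pi^2|k|^2$. Hence

$$\mu\ge\frac{\sigma_2}{\sigma_1+d\pi^2},\qquad\sum_j\mu_j^2\le\sum_{k\in\mathbb N^d}\frac{\sigma_2^2}{(\sigma_1+4|k|^2)^2}.$$

The series converges for $d\le3$. So $\nu$ is bounded and $\sin\theta$ is bounded away from zero, uniformly in $h$. Now apply Theorem 2. □

The constant $\rho_0$ obtained in this way can be very small, and on coarse meshes Theorem 1 may give the stronger bound.

## 6 Conclusions

For $W$ positive definite and $T\neq0$ positive semidefinite, we have determined how far a real SPD preconditioner can improve the LPMHSS factor $\sin\theta$ of [10]. Over all problems of order $n$ with a given $\theta$, the supremum of the gain is exactly $G_n(\theta)$, which is asymptotic to $c(\theta)\sqrt n$. Independently of the order, the gain is at most $\exp\big(\frac\pi2(c\nu+1)^2\big)$, and the leading term of this exponent is sharp. For the Helmholtz model problem in at most three dimensions, the gain therefore stays bounded under mesh refinement.

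These results concern the spectral radius of the stationary iteration, and they do not cover Krylov acceleration. The extremal matrices are built to mark the limits of the method and are not proposed as practical preconditioners. We have not determined the best $V$ for an individual pair $(W,T)$.
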